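# Agnostic Subgroup Selection for Linear Regression in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model that fits a population badly may fit part of it well. Subgroup selection asks for that part, described by a range for each feature, together with the model. Existing guarantees assume that an exactly linear subgroup is present, treat the dimension as a constant, or allow only a few conditions at a time. We give an approximation scheme that needs none of these restrictions. Suppose that changing one of the $d$ features changes the feature density by a factor of at most $\kappa$, and let the response be an arbitrary bounded variable. Our algorithm returns a box of probability at least $\mu$ and a linear model whose mean squared error on the box is within $\varepsilon$ of the best possible. It runs in time $d^{\mathrm{poly}(\kappa,\log(1/\mu),1/\varepsilon)}$. The same method gives an approximation scheme for bump hunting and a proper agnostic learner for boxes. Under standard hardness assumptions, the exponent must grow polynomially with $1/\varepsilon$ and must also grow with $\log(1/\mu)$.

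## 1 Introduction

An analyst who fits a linear model to a heterogeneous population would like to know for whom the model can be trusted. Izzo, Liu and Zou (2023) formalized this as *subgroup selection*: find a large axis-aligned box in feature space on which a linear model has small error. A box is a useful answer because it reads as a list of inclusion criteria.

For example, suppose that drug clearance is to be predicted from several hundred laboratory measurements. The relationship may be nearly linear among patients whose measurements all lie in their normal ranges. Each range excludes under one percent of patients, yet together they exclude most of them. No short list of conditions describes this subgroup, and the number of boxes is exponential in the number of measurements. The relationship is also unlikely to be exactly linear anywhere.

The DDGroup algorithm of Izzo et al. is proved to work in fixed dimension, when some box carries an exact Gaussian linear model and the noise outside it is much larger. The optimization problem that they pose involves no such model. We ask whether that problem can be solved efficiently.

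### 1.1 Our Contributions

We show that it can. Under a local version of the bounded density assumption of Izzo et al., we find a box and a model with error at most $\mathrm{OPT}+\varepsilon$ in time polynomial in the dimension (Theorem 4.3). The box may restrict every feature, the coefficients are unconstrained, and the features may be dependent. The running time remains quasi-polynomial for subgroups of probability $1/\mathrm{poly}(d)$. To our knowledge, no such guarantee was known even for uniformly distributed features.

The main idea is that a box with many sides can be imitated by a signed function of a few of them. This function is accurate enough to fit the regression and to guide the construction of a real box. The method also applies to other measures of subgroup quality (Corollary 4.4). Finally, we give lower bounds that match the form of the running time (Theorem 5.1).

### 1.2 Related Work

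The closest work is that of Izzo et al. (2023), extended to survival data by Izzo and Melvin (2025). Both prove recovery of a well-specified subgroup. Bump hunting (Friedman and Fisher, 1999) and subgroup discovery (Atzmueller, 2015) optimize general scores over boxes by greedy or exhaustive search. Geometric algorithms for related problems take time exponential in $d$ (Dumitrescu and Jiang, 2013), and worst-case point sets are hard (Backurs et al., 2016).

Conditional linear regression (Juba, 2017; Calderon et al., 2020; Juba and Liang, 2021) selects a union of terms, each with a constant number of Boolean conditions. Juba showed that handling general conjunctions under arbitrary distributions would give an efficient learner for DNF formulas, so some assumption on the features appears necessary. For conditional classification with Gaussian features, Huang and Juba (2025) obtain error $\tilde O(\sqrt{\mathrm{OPT}})$ with homogeneous halfspaces as subgroups. List-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020) assumes linear inliers and does not return a region.

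In agnostic learning, polynomial regression competes with the best concept under suitable distributions (Kalai et al., 2008; Blais et al., 2010), but its output is not a box. Returning a near-optimal conjunction is NP-hard for general distributions (Feldman et al., 2009). Tikhonov and Vasilyan (2026) properly learn functions of a fixed number of halfspaces under the Gaussian distribution, whereas a box involves up to $2d$ halfspaces. Our density condition is the continuous form of the local smoothness used by Awasthi et al. (2013).

Our algorithm borrows two ideas. Enumerating a small random sample of an optimal solution goes back to Maurey's empirical method (Pisier, 1981) and to approximation schemes for dense problems (Arora et al., 1999). Fixing a solution one block at a time, with a new sample for each block, follows Goldreich et al. (1998). Our analysis adds error bounds that are relative to the probability of the box and that hold for the regression fit, with no factor of $\log d$ in the number of sampled sides.

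## 2 Problem Setup

We observe samples $(x,y)$ with $x\in[0,1]^d$, $d\ge2$, and $y\in\mathbb R$. Write $\phi=(1,x)$ and $[d]=\{1,\dots,d\}$. A *box* is a product $R=\prod_i I_i$ of intervals of positive length, called its *sides*. A side is *trivial* if it equals $[0,1]$. Let $P(R)=\mathbb P(x\in R)$, and define

$$
\mathcal L(R,\beta)=\mathbb E[(y-\beta^\top\phi)^2\mid x\in R],\qquad
\mathcal L(R)=\min_{\beta\in\mathbb R^{d+1}}\mathcal L(R,\beta),\qquad
\mathrm{OPT}(\mu)=\inf_{P(R)\ge\mu}\mathcal L(R).
$$

Given $\mu\in(0,1]$ and $\varepsilon\in(0,1)$, the goal is to output $(\hat R,\hat\beta)$ with

$$
P(\hat R)\ge\mu\qquad\text{and}\qquad \mathcal L(\hat R,\hat\beta)\le \mathrm{OPT}(\mu)+\varepsilon. \tag{1}
$$

We call a density $f$ on $[0,1]^d$ *$\kappa$-smooth* if $f(x)\le\kappa f(x')$ whenever $x$ and $x'$ differ in one coordinate. The conditional density of each feature given the others then lies in $[1/\kappa,\kappa]$. Conditioning on a box and rescaling that box to the unit cube preserves $\kappa$-smoothness.

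## 3 Algorithmic Framework

The algorithm builds a list of candidates and selects one by validation. To *guess* an object means to try all of its possible values. Each candidate is built in three phases.

- **Phase 1:** Guess the few sides that exclude many points, and condition on them.
- **Phase 2:** Guess a small sample of the other sides, and use it to fit the model.
- **Phase 3:** Construct the box one block of features at a time.

We use the parameters

$$
\alpha=\frac{\varepsilon}{400\kappa^2},\quad L=\lceil4\kappa^2\ln(2/\mu)\rceil,\quad N=\Big\lceil\frac{2d\kappa}{\alpha\mu}\Big\rceil,\quad \tau=\frac{\alpha}{15L},\quad \eta=\frac{\tau^2}{42},
$$

$$
q=2L+2,\quad \gamma=\frac{\eta^2}{16q^2L},\quad s=\lceil 3L/\gamma\rceil,\quad \omega=\eta e^{-2L}.
$$

A *grid interval* has endpoints in $\{0,1/N,\dots,1\}$, and a *grid box* has grid intervals as sides. The *price* of an interval is $c(I)=4\kappa(1-|I|)$. The price $c(R)$ of a box is the sum of the prices of its sides. A grid box is *light* if $c(R)\le L$ and every side has price at most $\gamma/2$.

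**Phase 1.** Guess a grid box $F$ with at most $s$ nontrivial sides, called the *frame*. Estimate $P(F)$ within $\mu/4$, and discard $F$ if the estimate is below $3\mu/4$. Otherwise condition on $F$ and rescale it to the unit cube. Phases 2 and 3 use this conditional distribution. With the right frame, the target box becomes light.

**Phase 2.** A *sketch* on $A\subseteq[d]$ is a function

$$
\psi(x)=\prod_{i\in S}\Big(1-\frac{\gamma}{c(I_i)}\,\mathbf 1\{x_i\notin I_i\}\Big),\qquad S\subseteq A,\quad |S|\le s,
$$

where the $I_i$ are nontrivial grid intervals. Guess a sketch on $[d]$ and use it as a regression weight. Since $\psi$ can be negative, the weighted Gram matrix can be singular. We therefore add a small imaginary constant, which is a form of Tikhonov regularization. With $\iota=\sqrt{-1}$, put

$$
\beta_\psi=\operatorname{Re}\Big\{\mathbb E\big[(\psi+\iota\omega)\phi\phi^\top\big]^{-1}\,\mathbb E\big[(\psi+\iota\omega)y\phi\big]\Big\}. \tag{2}
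$$

Compute an estimate $\hat\beta$ with $\|\hat\beta-\beta_\psi\|_1\le\eta$.

**Phase 3.** A *weight* is a sum of squares of affine functions of $x$. Algorithm 1 takes a weight $\rho\ge1$ and a score $g(x,y)$ with $|g|\le\rho$. In each block it solves a knapsack problem, in which a sketch stands in for the sides that have not yet been chosen. We write $\hat R_{<j}$ for the box defined by the sides chosen before block $j$.

> **Algorithm 1: FillBox$(\rho,g)$**
>
> 1. Set $w=(\rho,1,g)$ and $\zeta=\omega/d$.
> 2. Guess a partition of $[d]$ into $m\le3L/\tau$ blocks $B_1,\dots,B_m$ of consecutive features.
> 3. For $j=1,\dots,m$:
>    - Guess a sketch $\psi_j$ on $B_{j+1}\cup\dots\cup B_m$.
>    - For each $i\in B_j$ and grid interval $I$, let $a_{i,I}=\mathbb E[w\,\mathbf 1_{\hat R_{<j}}\psi_j\mathbf 1\{x_i\notin I\}]$. Compute an estimate $\tilde a_{i,I}\in\zeta\mathbb Z^3$ with $\|\tilde a_{i,I}-a_{i,I}\|_\infty\le\zeta$.
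>    - Guess an attainable value of $\sum_{i\in B_j}\tilde a_{i,I_i}$. By dynamic programming, find the sides $(\hat I_i)_{i\in B_j}$ of least total price that attain it.
> 4. Output $\hat R=\prod_i\hat I_i$.

> **Algorithm 2: SelectSubgroup$(\kappa,\mu,\varepsilon)$**
>
> 1. Start the list with the whole cube and the Phase 2 estimate for $\psi\equiv1$, which is the ordinary least squares fit.
> 2. For each frame and each sketch, compute $\hat\beta$ and set $u=\hat\beta^\top\phi$. For each output $\hat R$ of FillBox$(2+2u^2,(y-u)^2)$, add $(\hat R,\hat\beta)$ to the list in the original coordinates.
> 3. Estimate each $P(\hat R)$ within $\alpha\mu$. Discard every box, other than the cube, whose estimate is below $(1+\alpha)\mu$.
> 4. Estimate the remaining losses within $\alpha$, and return the pair with the smallest estimate.

**Runtime.** There are $N^{O(s)}$ frames, sketches and attainable sums, and a candidate involves $O(L/\tau)$ guesses of these kinds. Lemma B.5 shows that the total time, including estimation, is $N^{O(L^{10}/\alpha^5)}\log(2/\delta)$ for failure probability $\delta$.

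## 4 Theoretical Guarantees

Proofs appear in Appendix B. We assume the following.

1. The samples are independent and identically distributed.
2. The response satisfies $|y|\le1$.
3. The features have a $\kappa$-smooth density on $[0,1]^d$, where $\kappa$ is known and the density is not.

Nothing is assumed about the dependence of $y$ on $x$, inside or outside any box.

Izzo et al. assume that the density lies between constants $c_f$ and $C_f$ on its support. When the support is a box, this gives Assumption 3 with $\kappa=C_f/c_f$. Assumption 3 is much weaker in high dimension, since it allows the density to vary by a factor of $\kappa^d$. It holds for products of $\kappa$-smooth one-dimensional densities and for arbitrary mixtures of such products. It also holds for $f\propto\exp(\sum_{i<j}J_{ij}x_ix_j)$ when $J$ is symmetric with absolute row sums at most $\ln\kappa$.

Assumption 2 can be relaxed to $\mathbb Ee^{|y|}\le2$. Clipping $y$ at $\pm Y$ then changes every root mean squared error on a box of probability at least $\mu$ by at most $2(e^{-Y}/\mu)^{1/2}$. So it suffices to clip at $Y=O(\log(2/(\mu\varepsilon)))$, divide by $Y$, and use accuracy $\varepsilon/(2Y^2)$.

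The first lemma says that Phase 2 finds the model of a light box without knowing the box.

**Lemma 4.1.** *Let $R$ be light, and let $\beta^*$ minimize $\mathcal L(R,\cdot)$. Some sketch $\psi$ satisfies*

$$
\mathbb E\big[((\beta_\psi-\beta^*)^\top\phi)^2\mid x\in R\big]^{1/2}\le45\eta .
$$

The second says that Phase 3 reproduces the size and score of any light box. The output need not be geometrically close to that box.

**Lemma 4.2.** *Let $R$ be light, let $\rho\ge1$ be a weight, and let $|g|\le\rho$. If the estimates in Algorithm 1 meet their tolerances, then one of its outputs satisfies*

$$
\big\|\mathbb E[w(\mathbf 1_{\hat R}-\mathbf 1_R)]\big\|_\infty\le\alpha\,\mathbb E[\rho\mathbf 1_R].
$$

Together they give our main result.

**Theorem 4.3.** *Under Assumptions 1–3, Algorithm 2 outputs a pair satisfying (1) with probability at least $1-\delta$. Its running time and sample size are at most*

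$$
d^{\,\mathrm{poly}(\kappa,\ \log(1/\mu),\ 1/\varepsilon)}\,\log(2/\delta).
$$

Omitting Phase 2 gives a result for scores that depend only on the size of a box and its mean response, such as the bump hunting objective.

**Corollary 4.4.** *Within the same time and with probability at least $1-\delta$, one can compute a list of boxes with the following property. For every box $R$ with $P(R)\ge\mu$, some $\hat R$ in the list satisfies*

$$
|P(\hat R)-P(R)|\le\varepsilon P(R),\qquad |\mathbb E[y\mathbf 1_{\hat R}]-\mathbb E[y\mathbf 1_R]|\le\varepsilon P(R).
$$

*In particular, for labels $y\in\{\pm1\}$, one can find a possibly empty box whose classification error is within $\varepsilon$ of that of the best box, in time $d^{\mathrm{poly}(\kappa/\varepsilon)}\log(2/\delta)$.*

## 5 Lower Bounds

We next show that neither $\varepsilon$ nor $\mu$ can be expected to leave the exponent. The randomized exponential time hypothesis (ETH) states that 3-SAT on $n$ variables has no bounded-error algorithm running in time $2^{o(n)}$.

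**Theorem 5.1.** *Consider algorithms that achieve (1) with probability at least $0.9$ under Assumptions 1–3.*

*(a) Assume randomized ETH, and fix any $\kappa>1$. No such algorithm runs in time $h(\varepsilon)\,d^{o(\varepsilon^{-1/12})}$ for a computable function $h$, even when restricted to $\mu\ge0.9$.*

*(b) Suppose that such an algorithm runs in time $T(d,\mu)$ for $\kappa=1$ and $\varepsilon=1/5$. Then parities of $k$ out of $d$ uniform bits, with noise rate $1/10$, can be learned in time $\mathrm{poly}(d,2^k)\,T(d,2^{-k})$.*

For fixed $\kappa>1$ and $\mu\ge0.9$ in the sense of part (a), the optimal exponent of $d$ is therefore $(1/\varepsilon)^{\Theta(1)}$. Known algorithms for the parity problem in part (b) take time $d^{\Omega(k)}$ for small $k$ (see Valiant, 2015). An exponent of $o(\log(1/\mu))$ would improve on them.

## 6 Discussion

Subgroup selection for linear regression can be solved to any fixed accuracy in time polynomial in the dimension, with no model for the response. The only structural requirement is that each feature keeps a density bounded above and below after conditioning on the others.

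### 6.1 Limitations & Future Work

The exponent is far too large for practical use. We have not optimized it, and we report no experiments. The error guarantee is additive. Assumption 3 excludes discrete features, and correlated Gaussian features on an unbounded domain. Theorem 5.1(a) uses dependent features, so a smaller exponent may be possible for independent ones. Extending Lemma 4.1 to logistic or Cox regression is also open.

### 6.2 Societal Impact

Boxes that are far apart can have nearly the same size and error. The sides of the selected box should therefore not be read as causal or clinical thresholds without separate evidence. The guarantee also says nothing about people outside the box.

## Appendix A: Intuition for Sketches

Let $x$ be uniform and $R=[1/d,1]^d$, so that $P(R)\approx1/e$. Let $y=0$ on $R$, and let $y$ be a random sign elsewhere. Then $\mathcal L(R)=0$, but every box with at most $d/2$ nontrivial sides has loss at least $1-e^{-1/2}$. Simply dropping most sides of the best box therefore fails.

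A sketch drops most sides and amplifies the penalty for violating the rest. For large $d$, a sketch of this $R$ equals $1$ at nearly every point and is very large in absolute value at the others. It is far from $\mathbf 1_R$ pointwise. However, a random sketch has mean exactly $\mathbf 1_R$, and its integral against a function fixed in advance is concentrated. The proofs use only integrals of this kind.

## Appendix B: Omitted Proofs

For $A\subseteq[d]$, let $x_{-A}$ denote the features outside $A$. Let $R_A$ be the box that keeps only the sides of $R$ indexed by $A$. Given $R=\prod_iI_i$, write

$$
c_i=c(I_i),\qquad z_i=\mathbf 1\{x_i\notin I_i\},\qquad V=\{i:z_i=1\},\qquad W_T=\prod_{i\in T}2c_i .
$$

Unmarked norms are Euclidean norms or operator norms. Note that $L\ge3$, so $q\ge8$, and that $q$ is even.

### B.1 Prices

**Lemma B.1.** *For every weight $\rho$, feature $i$ and interval $I$,*

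$$
\mathbb E[\rho\,\mathbf 1\{x_i\notin I\}\mid x_{-i}]\le c(I)\,\mathbb E[\rho\mid x_{-i}].
$$

*Moreover, every box satisfies $c(R)\le4\kappa^2\ln(1/P(R))$.*

*Proof.* An affine function on $[0,1]$ can be written as $u(t)=a+b\sqrt{12}(t-\frac12)$. Hence $\sup u^2\le(|a|+\sqrt3|b|)^2\le4(a^2+b^2)=4\int_0^1u^2$. Along a line in direction $i$ we therefore have $\sup\rho\le4\int\rho$, and also $\sup f\le\kappa\inf f$. It follows that

$$
\int_{[0,1]\setminus I}\rho f\le(1-|I|)\cdot4\int\rho\cdot\kappa\inf f\le c(I)\int\rho f .
$$

For the second claim, $\mathbb P(x_i\in I_i\mid x_{-i})\le\exp(-(1-|I_i|)/\kappa)$. Removing the sides one at a time gives $P(R)\le\exp(-c(R)/(4\kappa^2))$. ∎

**Lemma B.2.** *Let $R$ be light and let $\rho$ be a weight. For $T\subseteq A\subseteq[d]$,*

$$
\mathbb E[\rho\,\mathbf 1\{V\cap A=T\}\mid x_{-A}]\le W_T\,\mathbb E[\rho\mathbf 1_{R_A}\mid x_{-A}]. \tag{3}
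$$

*Consequently,*

$$
\mathbb E\rho\le e^{2L}\,\mathbb E[\rho\mathbf 1_R]. \tag{4}
$$

*Proof.* Since $c_i\le1/2$, Lemma B.1 gives $\mathbb E[\rho z_i\mid x_{-i}]\le2c_i\,\mathbb E[\rho(1-z_i)\mid x_{-i}]$. For $i\in T$, multiply this by the indicator of $\{V\cap(A\setminus\{i\})=T\setminus\{i\}\}$, which depends only on $x_{-i}$. Taking expectations given $x_{-A}$ removes $i$ from $T$ at the cost of a factor $2c_i$. Induction proves (3). Summing over $T$ with $A=[d]$ proves (4), because $\sum_TW_T=\prod_i(1+2c_i)\le e^{2L}$. ∎

### B.2 Random Sketches

Fix a light box $R$ and a set $A\subseteq[d]$. Put each nontrivial side $i\in A$ into $S$ independently with probability $\pi_i=c_i/\gamma\le1/2$. Let $\xi_i=\mathbf 1\{i\in S\}/\pi_i-1$ for these sides, and $\xi_i=0$ for all others. Write $\xi_T=\prod_{i\in T}\xi_i$. The resulting function $\psi$ has the expansion

$$
\psi=\prod_{i\in A}\big((1-z_i)-\xi_iz_i\big)=\mathbf 1_{R_A}+\sum_{\emptyset\ne T\subseteq A}(-1)^{|T|}\,\xi_T\,\mathbf 1\{V\cap A=T\}. \tag{5}
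$$

Since $\mathbb E|S|\le L/\gamma$, we have $|S|\le s$ with probability at least $2/3$. In that case $\psi$ is a sketch.

We write $\mathbb E_\xi$ for expectation over $S$. Call a polynomial in $\xi$, with complex scalar, vector or matrix coefficients, *dominated* if it is multilinear and satisfies two bounds. Its constant term has norm at most $\eta$, and for $T\neq\emptyset$ its coefficient of $\xi_T$ has norm at most $W_T$.

**Lemma B.3.** *If $p$ is a product of $k\le2q$ dominated polynomials of compatible shapes, then $\|\mathbb E_\xi\,p\|\le6\eta^k$.*

*Proof.* Every moment of every $\xi_i$ is nonnegative. Indeed, for a nontrivial side and $l\ge1$,

$$
\mathbb E_\xi\,\xi_i^l=(1-\pi_i)\big[(1/\pi_i-1)^{l-1}+(-1)^l\big]\ge0,
$$

because $1/\pi_i-1\ge1$. By independence, every monomial in $\xi$ has nonnegative mean.

Let $Z=\sum_i2c_i\xi_i$ and $\Phi=\eta+e^Z-1$. As a power series in $\xi$, the function $\Phi$ has nonnegative coefficients and constant term $\eta$. Its coefficient of $\xi_T$ is $W_T$. So the norm of each coefficient of $p$ is at most the corresponding coefficient of $\Phi^k$. The series converges absolutely since $\xi$ is bounded, and thus $\|\mathbb E_\xi\,p\|\le\mathbb E_\xi\Phi^k$.

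By convexity, $e^v-1\le\eta(e^{v/\eta}-1)$ for $v\ge0$. Hence $|\Phi|\le\eta e^{|Z|/\eta}$. The summands of $Z$ are independent, centered and bounded by $2\gamma$, and their variances add up to at most $4\gamma L$. Set $t=k/\eta$, so that $2\gamma t\le1$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain

$$
\mathbb E_\xi\Phi^k\le\eta^k\,\mathbb E_\xi\big[e^{tZ}+e^{-tZ}\big]\le2\eta^k\exp(4\gamma Lt^2)\le2e\,\eta^k .
$$

The last step uses $k\le 2q$ and the definition of $\gamma$. ∎

### B.3 Proof of Lemma 4.1

Draw $\psi$ as above with $A=[d]$. The matrix $G=\mathbb E[\mathbf 1_R\phi\phi^\top]$ is positive definite. Put $\tilde\phi=G^{-1/2}\phi$ and $r=y-\beta^{*\top}\phi$, and define

$$
\Delta=\mathbb E\big[(\psi-\mathbf 1_R+\iota\omega)\tilde\phi\tilde\phi^\top\big],\qquad b=\mathbb E\big[(\psi-\mathbf 1_R+\iota\omega)\,r\tilde\phi\big].
$$

Let $\mathrm{Id}$ be the identity matrix. For every complex vector $v$,

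$$
\operatorname{Im}\,v^*(\mathrm{Id}+\Delta)v=\omega\,v^*\mathbb E[\tilde\phi\tilde\phi^\top]v\ge\omega\|v\|^2 .
$$

So $\mathrm{Id}+\Delta$ is invertible, and its inverse has norm at most $1/\omega$. The normal equations give $\mathbb E[\mathbf 1_Rr\phi]=0$. Substituting $y=\beta^{*\top}\phi+r$ in (2) therefore yields

$$
G^{1/2}(\beta_\psi-\beta^*)=\operatorname{Re}\,(\mathrm{Id}+\Delta)^{-1}b. \tag{6}
$$

*The polynomial $\Delta$ is dominated.* For a real unit vector $v$, the weight $(v^\top\tilde\phi)^2$ has integral $1$ over $R$. By (3) and (5), the coefficient of $\xi_T$ in $\Delta$ has norm at most $W_T$. By (4), the constant term has norm at most $\omega e^{2L}=\eta$.

*The polynomial $b/(2\sqrt{P(R)})$ is dominated.* We have $r^2\le\rho^*$ for the weight $\rho^*=2+2(\beta^{*\top}\phi)^2$. Since $\beta^{*\top}\phi$ is an orthogonal projection of $y$ on $R$, we also have $\mathbb E[\rho^*\mathbf 1_R]\le4P(R)$. For real unit $v$, Cauchy–Schwarz and (3) give

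$$
\big|\mathbb E[\mathbf 1\{V=T\}\,r\,v^\top\tilde\phi]\big|\le\sqrt{4W_TP(R)}\,\sqrt{W_T}=2W_T\sqrt{P(R)}.
$$

Using (4) in the same way bounds the constant term by $2\eta\sqrt{P(R)}$.

For $1\le k\le q$, apply Lemma B.3 to $\|\Delta^{k-1}b\|^2=b^*(\Delta^*)^{k-1}\Delta^{k-1}b$, which has $2k$ factors. This gives $\mathbb E_\xi\|\Delta^{k-1}b\|^2\le24P(R)\eta^{2k}$, and so

$$
\mathbb E_\xi\|\Delta^{k-1}b\|\le5\sqrt{P(R)}\,\eta^k .
$$

The norm of $\Delta$ itself need not be small, so we use a finite Neumann series with its exact remainder:

$$
(\mathrm{Id}+\Delta)^{-1}b=\sum_{k=1}^{q-1}(-\Delta)^{k-1}b+(\mathrm{Id}+\Delta)^{-1}(-\Delta)^{q-1}b .
$$

Since $\eta^q/\omega=\eta(e\eta)^{2L}\le\eta$, we obtain

$$
\mathbb E_\xi\|(\mathrm{Id}+\Delta)^{-1}b\|\le5\sqrt{P(R)}\Big(\sum_{k=1}^{q-1}\eta^k+\frac{\eta^q}{\omega}\Big)\le15\eta\sqrt{P(R)} .
$$

By Markov's inequality, this norm is at most $45\eta\sqrt{P(R)}$ with probability at least $2/3$. Some outcome satisfies both this bound and $|S|\le s$. Dividing (6) by $\sqrt{P(R)}$ completes the proof. ∎

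### B.4 Proof of Lemma 4.2

Write $Q(E)=\mathbb E[\rho\mathbf 1_E]$. We first show that one sketch can replace the sides indexed by $A$ for all relevant functions of the other features at once.

**Lemma B.4.** *For each $A\subseteq[d]$ there is a sketch $\psi$ on $A$ with the following property. If $h$ is an integer-valued function of $x_{-A}$ and $\mathbb E[\rho h^2\mathbf 1_{R_A}]\le5Q(R)$, then*

$$
\big\|\mathbb E[wh(\psi-\mathbf 1_{R_A})]\big\|_\infty\le20\eta\,Q(R).
$$

*Proof.* Draw $\psi$ at random and define

$$
\theta(x_{-A})=\frac{\big\|\mathbb E[w(\psi-\mathbf 1_{R_A})\mid x_{-A}]\big\|_\infty}{\mathbb E[\rho\mathbf 1_{R_A}\mid x_{-A}]}.
$$

Fix $x_{-A}$. Each coordinate of $w$ is bounded in absolute value by $\rho$. By (3) and (5), $\theta$ is the largest absolute value of three real dominated polynomials. Since $q$ is even, Lemma B.3 gives $\mathbb E_\xi\theta^q\le18\eta^q$.

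By Markov's inequality and (4), some outcome with $|S|\le s$ satisfies

$$
\mathbb E[\rho\theta^q]\le54\eta^q\,\mathbb E\rho\le54e^{q-2}\eta^qQ(R)\le(4\eta)^qQ(R),
$$

where the last step uses $q\ge8$. Let $q'=q/(q-1)$. Since $h$ is integer-valued, $|h|^{q'}\le h^2$. Conditioning on $x_{-A}$ and applying Hölder's inequality gives

$$
\big\|\mathbb E[wh(\psi-\mathbf 1_{R_A})]\big\|_\infty\le\mathbb E[\rho\mathbf 1_{R_A}|h|\theta]\le4\eta\,Q(R)^{1/q}\,(5Q(R))^{1/q'}\le20\eta\,Q(R). \qquad ∎
$$

We now describe a successful sequence of guesses. Each side of $R$ has price at most $\gamma/2\le\tau/2$. Greedily split $[d]$ into consecutive blocks in which the sides of $R$ have total price at most $\tau$. Every block except the last has price above $\tau/2$, so $m\le2L/\tau+1\le3L/\tau$.

Let $H_j$ be the box with the sides of $\hat R$ in the first $j$ blocks and the sides of $R$ in the rest. Thus $H_0=R$ and $H_m=\hat R$. We show by induction that suitable guesses give

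$$
\big\|\mathbb E[w(\mathbf 1_{H_j}-\mathbf 1_{H_{j-1}})]\big\|_\infty\le5\tau^2Q(R). \tag{7}
$$

Since $5\tau^2m\le15L\tau=\alpha$, summing (7) proves the lemma.

Suppose that (7) holds for all earlier blocks. The first coordinate of $w$ is $\rho$, so $Q(H_{j-1})\le2Q(R)$. Let $C$ be the box obtained from $H_{j-1}$ by making the sides in $B_j$ trivial. Lemma B.1 and a union bound give $Q(C\setminus H_{j-1})\le\tau Q(C)$. Hence $Q(C)\le4Q(R)$.

Let $A=B_{j+1}\cup\dots\cup B_m$, and guess the sketch $\psi_j$ given by Lemma B.4. Consider any grid intervals $(J_i)_{i\in B_j}$ of total price at most $\tau$. Let $n(x)$ be the number of $i\in B_j$ with $x_i\notin J_i$. Applying Lemma B.1 twice for each ordered pair of distinct features gives

$$
\mathbb E[\rho\mathbf 1_C\,n(n-1)]\le\tau^2Q(C)\le4\tau^2Q(R).
$$

For integers $n\ge0$ we have

$$
|\mathbf 1\{n=0\}-(1-n)|\le\tfrac12n(n-1),\qquad(1-n)^2\le1+n(n-1).
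$$

The first inequality shows that replacing $\mathbf 1\{n=0\}$ by $1-n$ changes $\mathbb E[w\mathbf 1_C\mathbf 1\{n=0\}]$ by at most $2\tau^2Q(R)$ in each coordinate.

Now put $h=\mathbf 1_{\hat R_{<j}}(1-n)$, so that $h\mathbf 1_{R_A}=\mathbf 1_C(1-n)$. The second inequality gives $\mathbb E[\rho h^2\mathbf 1_{R_A}]\le(4+4\tau^2)Q(R)\le5Q(R)$. So Lemma B.4 applies to $h$. With $a_0=\mathbb E[w\mathbf 1_{\hat R_{<j}}\psi_j]$, we conclude that

$$
\Big\|\mathbb E[w\mathbf 1_C\mathbf 1\{n=0\}]-\Big(a_0-\sum_{i\in B_j}a_{i,J_i}\Big)\Big\|_\infty\le(2\tau^2+20\eta)\,Q(R). \tag{8}
$$

Guess the value $\sum_{i\in B_j}\tilde a_{i,I_i}$ attained by the sides $I_i$ of $R$. The algorithm picks the cheapest sides with this value, so their total price is at most $\tau$. Thus (8) applies to both $(I_i)$ and $(\hat I_i)$. For these two choices, $\mathbf 1_C\mathbf 1\{n=0\}$ equals $\mathbf 1_{H_{j-1}}$ and $\mathbf 1_{H_j}$, respectively.

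The two sums $\sum_ia_{i,I_i}$ and $\sum_ia_{i,\hat I_i}$ differ by at most $2d\zeta=2\eta e^{-2L}$ in each coordinate. This is at most $2\eta Q(R)$, by (4) and $\rho\ge1$. The left side of (7) is therefore at most $(4\tau^2+42\eta)Q(R)=5\tau^2Q(R)$. ∎

### B.5 Proofs of Theorem 4.3 and Corollary 4.4

**Lemma B.5.** *Algorithm 2 can be run in time $N^{O(L^{10}/\alpha^5)}\log(2/\delta)$ so that, with probability at least $1-\delta$, all of its estimates meet their tolerances.*

*Proof.* A nontrivial grid interval has price at least $4/N$, so every sketch satisfies $|\psi|\le N^s$. The quantities $1/\omega$ and $1/\zeta$ are at most $N^{O(s)}$.

Next consider (2). Each feature has conditional variance at least $1/(12\kappa)$ given the others. For $u=\beta^\top\phi$ this gives $|\beta_i|\le(12\kappa\,\mathbb Eu^2)^{1/2}$ for $i\ge1$. Also $|\beta_0|\le(\mathbb Eu^2)^{1/2}+\sum_{i\ge1}|\beta_i|$. Hence the least eigenvalue of $\Sigma=\mathbb E[\phi\phi^\top]$ is at least $N^{-O(1)}$.

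The matrix inverted in (2) is symmetric with imaginary part $\omega\Sigma$, so its inverse has norm at most $N^{O(s)}$. Estimating the expectations in (2) to accuracy $N^{-O(s)}$ therefore gives $\|\hat\beta-\beta_\psi\|_1\le\eta$. It also gives $\|\hat\beta\|_1\le N^{O(s)}$ for every sketch.

Every required estimate is now the mean of a function bounded by $N^{O(s)}$, to accuracy $N^{-O(s)}$. The means are possibly conditional on an event of probability at least $\mu/2$, which we handle by taking a ratio of two estimates. These tolerances also absorb rounding each sample, within its grid cell, to $O(s\log N)$ bits per coordinate.

Each dynamic program has $N^{O(s)}$ states. There are $N^{O(sL/\tau)}$ sequences of guesses, and $sL/\tau=O(L^{10}/\alpha^5)$. Use fresh samples for each estimate. Hoeffding's inequality and a union bound complete the proof. ∎

Since $\log N\le\log d+O(L/\alpha)$, this running time has the form stated in Theorem 4.3. From now on, assume that all estimates meet their tolerances.

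*Proof of Theorem 4.3.* Choose a box $R^\circ$ with $P(R^\circ)\ge\mu$ and $\mathcal L(R^\circ)\le\mathrm{OPT}(\mu)+\alpha$.

*Step 1: enlarging the box.* Grow $R^\circ$ continuously until its probability is $(1+8\alpha)P(R^\circ)$ or it is the whole cube. Then round its sides outward to the grid, which adds probability at most $2d\kappa/N\le\alpha\mu$. The resulting grid box $R$ has $P(R)\le(1+9\alpha)P(R^\circ)$. Moreover, either $R$ is the cube or $P(R)\ge(1+8\alpha)\mu$.

Let $u^\circ$ be the least squares fit on $R^\circ$, and let $\rho^\circ=2+2(u^\circ)^2$. Then $(y-u^\circ)^2\le\rho^\circ$ and $\mathbb E[\rho^\circ\mathbf 1_{R^\circ}]\le4P(R^\circ)$. Apply Lemma B.1 to the distribution conditioned on $R$ and rescaled. There $R^\circ$ has price at most $c^\circ=36\kappa^2\alpha\le1/2$, so a union bound gives $\mathbb E[\rho^\circ\mathbf 1_{R\setminus R^\circ}]\le c^\circ\,\mathbb E[\rho^\circ\mathbf 1_R]$. Rearranging,

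$$
\mathbb E[\rho^\circ\mathbf 1_{R\setminus R^\circ}]\le2c^\circ\,\mathbb E[\rho^\circ\mathbf 1_{R^\circ}]\le8c^\circ P(R^\circ).
$$

Using the model $u^\circ$ on $R$ now shows that $\mathcal L(R)\le\mathcal L(R^\circ)+288\kappa^2\alpha$.

*Step 2: finding a good candidate.* We claim that some candidate that is not discarded has loss at most $\mathcal L(R)+12\alpha$. If $R$ is the cube, the first candidate on the list does.

Otherwise, Lemma B.1 gives $c(R)\le L$. So at most $2L/\gamma\le s$ sides of $R$ have price above $\gamma/2$. Take the frame $F$ formed by these sides. It contains $R$, so it is not discarded. After conditioning on $F$ and rescaling, $R$ is light. Losses and ratios of probabilities of boxes inside $F$ are unchanged.

By Lemma 4.1, some sketch gives a fit $u=\hat\beta^\top\phi$ within $46\eta$ of the least squares fit on $R$, in conditional root mean square. Therefore

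$$
\mathcal L(R,\hat\beta)\le\mathcal L(R)+(46\eta)^2\le\mathcal L(R)+\alpha,\qquad\mathbb E[(2+2u^2)\mathbf 1_R]\le5P(R).
$$

Lemma 4.2 now gives a box $\hat R$ with

$$
P(\hat R)\ge(1-5\alpha)P(R),\qquad\mathbb E[(y-u)^2\mathbf 1_{\hat R}]\le(\mathcal L(R)+6\alpha)P(R).
$$

Since $\mathcal L(R)\le1$, it follows that $\mathcal L(\hat R,\hat\beta)\le\mathcal L(R)+12\alpha$. In the original distribution, $P(\hat R)\ge(1-5\alpha)(1+8\alpha)\mu\ge(1+2\alpha)\mu$. So this candidate is not discarded.

*Step 3: validation.* Every remaining box has probability at least $\mu$. The selected pair has loss within $2\alpha$ of that of the best remaining pair. Its loss is thus at most $\mathrm{OPT}(\mu)+(15+288\kappa^2)\alpha\le\mathrm{OPT}(\mu)+\varepsilon$. ∎

*Proof of Corollary 4.4.* List all outputs of FillBox$(1,y)$ over all frames. Given $R$, round it outward to a grid box $R'$, which adds probability at most $\alpha\mu$. As in Step 2, $R'$ is light in a suitable frame. By Lemma 4.2, some listed box matches $P(R')$ and $\mathbb E[y\mathbf 1_{R'}]$ within $\alpha P(R')$. The total error is at most $3\alpha P(R)\le\varepsilon P(R)$.

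The classifier that is positive exactly on $R$ has error $\mathbb P(y=1)-\mathbb E[y\mathbf 1_R]$. Compute the list with $\mu$ and the accuracy both equal to $\varepsilon/2$. Add the empty set, which handles boxes of probability below $\varepsilon/2$. Then select a box by estimating each error within $\varepsilon/4$. ∎

### B.6 Proof of Theorem 5.1

Both reductions use a response that is either $0$ or an independent random sign, a device similar to one of Juba (2017). Then $\mathbb E[y\mid x]=0$, and so

$$
\mathcal L(R,\beta)\ge\mathcal L(R,0)=\mathbb P(y\ne0\mid x\in R)\quad\text{for all }\beta .
$$

**Part (a).** We use two known results.

- In Multicolored Clique, we are given an $n$-vertex graph properly colored with $k$ colors, and must decide whether it has a $k$-clique. Under ETH there is no algorithm with running time $h(k)n^{o(k)}$ for computable $h$ (Chen et al., 2006; Cygan et al., 2015, Chapter 14). The reduction is deterministic, so the randomized version also holds.
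- If a graph has no clique of size above $l$, and its vertices carry nonnegative numbers $p_v$ with sum $t$, then $\sum_{\{v,v'\}\text{ adjacent}}p_vp_{v'}\le\frac{t^2}{2}(1-1/l)$ (Motzkin and Straus, 1965).

*The distribution.* Take an instance with $k\ge3$, and let $K=\binom k2$. Use one feature for each edge, so that $d\le n^2$. Fix a rational $\nu\in(0,1/6]$ with $(1+3\nu)/(1-3\nu)\le\kappa$. Let $\chi=-1$ on $[1/4,3/4]$ and $\chi=1$ on the rest of $[0,1]$.

To generate a sample, draw independent uniform signs: a global sign $\sigma_0$, a sign $\sigma_v$ for each vertex, and a sign $\sigma_a$ for each color. Draw a fair bit $b$. For each edge $e=\{v,v'\}$ with colors $\{a,a'\}$, define $U_e$ as follows.

- If $b=0$, set $U_e=\sigma_0+\sigma_v+\sigma_{v'}$, and let $y=0$.
- If $b=1$, set $U_e=\sigma_a+\sigma_{a'}$, and let $y$ be an independent random sign.

Then draw the features $x_e$ independently, with densities $1+\nu U_e\chi$. The law of $x$ is a mixture of $\kappa$-smooth product densities, so it is $\kappa$-smooth. Each feature is uniformly distributed. Samples can be generated to any required precision in polynomial time.

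For distinct edges $e,e'$, let $\mathrm{col}(e)$ denote the pair of colors of $e$, and define

$$
D_{ee'}=\mathbb E[U_eU_{e'}\mid b=0]-\mathbb E[U_eU_{e'}\mid b=1]=1+|e\cap e'|-|\mathrm{col}(e)\cap\mathrm{col}(e')| .
$$

Call the edges *compatible* if every color that they share belongs to a common vertex. Then $D_{ee'}=1$ for compatible edges, and $D_{ee'}\in\{-1,0\}$ otherwise. Compatible edges have different color pairs. It follows that $K$ pairwise compatible edges exist exactly when the graph has a $k$-clique.

*The loss of a box.* Set $\mu=1-\lambda$, where $\lambda\le0.1$ is chosen below. Let $P(R)\ge\mu$, and put $p_e=1-|I_e|$ and $t=\sum_ep_e$. Each $p_e$ is at most $\lambda$, so $\chi=1$ almost everywhere outside $I_e$. Therefore

$$
\mathbb P(x_e\notin I_e\mid U,b)=p_e(1+\nu U_e)\in[p_e/2,\,3p_e/2].
$$

This gives $P(R)\le e^{-t/2}$, so $t=O(\lambda)$. Here and below the implied constants are absolute.

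Write $P_b=\mathbb P(x\in R\mid b)$. The Bonferroni inequalities and $\mathbb E[U_e\mid b]=0$ give

$$
P_b=1-t+\sum_{\{e,e'\}}p_ep_{e'}\big(1+\nu^2\,\mathbb E[U_eU_{e'}\mid b]\big)+O(\lambda^3),
$$

where the sum is over pairs of distinct edges. In particular, $t\le\lambda+O(\lambda^2)$. Moreover,

$$
\mathcal L(R,0)=\frac{P_1}{P_0+P_1}=\frac12-\frac{P_0-P_1}{4P(R)}=\frac12-\frac{\nu^2}{4}\sum_{\{e,e'\}}p_ep_{e'}D_{ee'}+O(\lambda^3).
$$

*The gap.* If there is a $k$-clique, take $I_e=[0,1-\lambda/K]$ on its edges and trivial sides elsewhere. A union bound gives $P(R)\ge\mu$, so

$$
\mathrm{OPT}(\mu)\le\frac12-\frac{\nu^2\lambda^2}{8}\Big(1-\frac1K\Big)+O(\lambda^3).
$$

If there is no $k$-clique, apply the Motzkin–Straus inequality to the compatibility graph. Every box with $P(R)\ge\mu$ then has

$$
\mathcal L(R,0)\ge\frac12-\frac{\nu^2\lambda^2}{8}\Big(1-\frac1{K-1}\Big)-O(\lambda^3).
$$

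These bounds differ by at least $\nu^2\lambda^2/(8K^2)-O(\lambda^3)$. Choose $\lambda=c_0\nu^2/K^2$ for a small absolute constant $c_0$, so that the difference is at least $4\lambda^3$.

Run the algorithm with $\varepsilon=\lambda^3$, and estimate $\mathcal L(\hat R,0)$ within $\lambda^3$. This decides whether the clique exists, with bounded error. Since $\varepsilon^{-1/12}=\Theta(k)$, the running time in part (a) would contradict randomized ETH. ∎

**Part (b).** The reduction resembles one of Gopalan et al. (2019). We are given examples $(a,\ell)$, where $a\in\{\pm1\}^d$ is uniform and $\ell$ equals $\prod_{i\in S}a_i$ with probability $9/10$, independently of $a$. The set $S$ is unknown and has size $k$.

Draw $x_i$ uniformly from the upper half of $[0,1]$ if $a_i=1$, and from the lower half otherwise. Let $y=0$ if $\ell=-1$, and let $y$ be a random sign if $\ell=1$. Then $x$ is uniform on the cube, and

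$$
\mathcal L(R,0)=\frac12+\frac25\prod_{i\in S}\mathbb E[a_i\mid x_i\in I_i].
$$

Fixing the bits in $S$ to have product $-1$ shows that $\mathrm{OPT}(2^{-k})\le1/10$. So the box returned for $\mu=2^{-k}$ has loss at most $3/10$. This forces $|\mathbb E[a_i\mid x_i\in\hat I_i]|\ge1/2$ for every $i\in S$.

Since $\mathbb Ea_i=0$, this conditional mean is at most $(1-|\hat I_i|)/|\hat I_i|$ in absolute value. Hence $|\hat I_i|\le2/3$ for every $i\in S$. A box of volume at least $2^{-k}$ has at most $2k$ sides this short. Testing the at most $4^k$ subsets of those features on fresh examples identifies $S$. ∎
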